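# Admissible Simplexes for Multivariate Differentiable Functions: a Proof by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be differentiable on a box of $\mathbb R^n$, each partial derivative being enclosed between a negative and a positive bound. Every vertex of the box then carries an affine underestimation of $f$. Messine and Lagouanelle proved that, along a suitably sorted path from any vertex to the opposite one, the $n+1$ underestimations meet at a point which projects into the box and whose height is a lower bound of $f$. We give a short proof with no linear program and no computation of that point. When the path is travelled on the right timetable, the time average of the underestimations is a constant function. We also show that the sorted paths are the only ones valid for all functions obeying the given derivative bounds.

**Key Words:** Global optimization, Interval arithmetic, Admissible simplex, Affine underestimation, Averaging.

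## 1 Introduction

This paper concerns a bounding step of interval Branch and Bound algorithms for the problem

$$\text{minimize } f(x) \text{ over } X=[x_1^L,x_1^U]\times\cdots\times[x_n^L,x_n^U], \tag{1}$$

where $x_i^L<x_i^U$ for all $i$ and $f$ is differentiable on $X$. As in [7], we suppose throughout that numbers $g_i^L,g_i^U$ are given with

$$g_i^L<0<g_i^U,\qquad g_i^L\le \frac{\partial f}{\partial x_i}(x)\le g_i^U\qquad (x\in X,\ i=1,\dots,n). \tag{2}$$

Expanding $f$ at a vertex of $X$ gives an affine underestimation, a device also used for constraint systems [1]. The main result of Messine and Lagouanelle [7, Theorem 4] selects $n+1$ vertices, by sorting $n$ ratios, so that the intersection of their hyperplanes bounds $f$ from below. Their proof computes a basic solution of an auxiliary linear program and tests its marginal costs. Hansen, Lagouanelle and Messine [5] later showed that the dual variables of this program are the barycentric coordinates of Baumann's center [2] in the selected simplex.

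In the proof given here, each coordinate is treated separately: it is switched from one endpoint to the other at the instant which makes its mean slope zero. The sorting rule of [7] is then just the chronological order of the switches. Generating a chain of vertices from one moving threshold is a classical idea, which underlies the Choquet integral [3] and the Lovász extension [6] (see [4, Section 3.1.2]). Our contribution is its use to prove this theorem.

Section 2 sets up the underestimations. Section 3 contains the proof, followed by a complement on uniqueness. Section 4 compares it with the earlier arguments. No result of the cited papers is assumed.

## 2 Affine underestimations at the vertices

Following [7], for a vertex $v$ of $X$ we put

$$g_i^v=\begin{cases}g_i^L&\text{if } v_i=x_i^L,\\ g_i^U&\text{if } v_i=x_i^U,\end{cases}\qquad\qquad u_v(x)=f(v)+(x-v)^Tg^v .$$

Then

$$u_v(v)=f(v)\qquad\text{and}\qquad u_v(x)\le f(x)\quad\text{for all } x\in X. \tag{3}$$

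Indeed, by the mean value theorem there is $\xi\in X$ such that

$$f(x)-u_v(x)=\sum_{i=1}^n (x_i-v_i)\Big(\frac{\partial f}{\partial x_i}(\xi)-g_i^v\Big).$$

In the $i$-th term, both factors are $\ge0$ if $v_i=x_i^L$, and both are $\le 0$ if $v_i=x_i^U$.

## 3 Enclosure of the global minimum

Fix a vertex $s$ of $X$, and let $\bar s=x^L+x^U-s$ be the opposite vertex. An ordering $k_1,\dots,k_n$ of the indices defines a *path*

$$s=v^0,\ v^1,\ \dots,\ v^n=\bar s,$$

in which $v^j$ is obtained from $v^{j-1}$ by switching coordinate $k_j$ to its other endpoint. The $n$ steps are parallel to distinct axes, so these points are the vertices of a simplex. We write $u_j$ for $u_{v^j}$.

**Property 1.** *For every path, the hyperplanes $z=u_j(x)$, $j=0,\dots,n$, have exactly one common point $(x^*,z^*)$, and $x^*\in X$.*

*Proof.* The gradients of $u_{j-1}$ and $u_j$ differ exactly in component $k_j$. So $u_j-u_{j-1}$ is a nonconstant affine function of $x_{k_j}$ alone. By (3) it is $\le0$ at $v^{j-1}$ and $\ge0$ at $v^j$, so its only zero lies in $[x_{k_j}^L,x_{k_j}^U]$. The $n$ equations $u_j=u_{j-1}$ thus fix the $n$ coordinates of $x^*$, each within its interval. ∎

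**Definition 1** ([7]). The path, or its simplex, is *admissible* for $f$ if $x^*\in X$ and $z^*\le f(x)$ for all $x\in X$.

The second condition can fail, as the following example from [7] shows.

*Example 1.* Take $f(x)=x_1^2-2x_1x_2+3x_1-5x_2$ on $[-5,5]\times[-15,10]$, with derivative bounds $[-27,43]$ and $[-15,5]$. The path $(5,-15)$, $(-5,-15)$, $(-5,10)$ gives $z^*=-725/7$, which exceeds $f(5,10)=-110$.

### 3.1 Admissibility of the sorted paths

Let

$$K_i=-\frac{|g_i^s|}{g_i^U-g_i^L}\in(-1,0),\qquad i=1,\dots,n .$$

**Theorem 2** (Messine and Lagouanelle [7, Theorem 4]). *Assume (2), and let $s$ be any vertex of $X$. Every path from $s$ to $\bar s$ such that*

$$K_{k_1}\le K_{k_2}\le\cdots\le K_{k_n} \tag{4}$$

*is admissible for $f$. When the inequalities are strict, there is only one such path.*

*Proof.* The numbers $g_i^s$ and $g_i^{\bar s}$ are the two endpoints of $[g_i^L,g_i^U]$ and have opposite signs. Hence $\tau_i:=1+K_i=|g_i^{\bar s}|/(|g_i^s|+|g_i^{\bar s}|)$ satisfies

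$$\tau_i\,g_i^s+(1-\tau_i)\,g_i^{\bar s}=0. \tag{5}$$

Let a time $t$ run from $0$ to $1$. Start at $s$ and switch coordinate $i$ at time $\tau_i$, so that the current vertex $v(t)$ has $i$-th coordinate $s_i$ for $t<\tau_i$ and $\bar s_i$ for $t\ge\tau_i$. By (4), $v(t)$ is always one of $v^0,\dots,v^n$; ties only cause some of them to be skipped. Consider the time average

$$U(x)=\int_0^1u_{v(t)}(x)\,dt .$$

This function is affine, and its $i$-th slope is the left side of (5). So it is constant. Each $u_{v(t)}$ takes the value $z^*$ at the point $x^*\in X$ of Property 1, and is at most $f$ on $X$ by (3). Therefore

$$z^*=U(x^*)=U(x)\le f(x)\qquad\text{for all }x\in X .$$

Finally, distinct numbers have only one increasing order. ∎

This completes the proof of the theorem. The rest of the section consists of complements.

*Remark.* For every $x\in\mathbb R^n$ we have $z^*=U(x)\le\max_j u_j(x)$. So, under (4), $(x^*,z^*)$ is a lowest point of the polyhedral cone

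$$\Gamma=\{(x,z)\in\mathbb R^{n+1}: z\ge u_j(x),\ j=0,\dots,n\}.$$

In particular it solves the linear program of [7], which minimizes $z$ over $\Gamma$ subject to $x\in X$.

*Remark.* The proof needs no formula for $x^*$ or $z^*$, but both are easy to read off. For any path and $i=k_j$, the equation $u_j=u_{j-1}$ gives the formula of [7],

$$x_i^*=\frac{f(v^{j-1})-f(v^j)+g_i^{\bar s}\,\bar s_i-g_i^s\,s_i}{g_i^{\bar s}-g_i^s}. \tag{6}$$

For a sorted path, let $\lambda_j$ be the time spent at $v^j$. Thus $\lambda_0,\dots,\lambda_n$ are the successive gaps in the sequence $0,\tau_{k_1},\dots,\tau_{k_n},1$. In $u_{v(t)}(s)$, the term of index $i$ is $0$ before $\tau_i$, and is $-(x_i^U-x_i^L)|g_i^{\bar s}|$ during the remaining time $|K_i|$. Hence

$$z^*=U(s)=\sum_{j=0}^n\lambda_jf(v^j)+\sum_{i=1}^n(x_i^U-x_i^L)\,\frac{g_i^Lg_i^U}{g_i^U-g_i^L}. \tag{7}$$

Let us return to Example 1, with $s=(5,-15)$. The switching times are $\tau_2=1/4$ and $\tau_1=27/70$, so the sorted path is $(5,-15)$, $(5,10)$, $(-5,10)$. The values of $f$ there are $265$, $-110$, $60$, and the times spent there are $1/4$, $19/140$, $43/70$. Formulas (6) and (7) give $x^*=(25/7,\,10)$ and $z^*=-1200/7$. These figures differ from those printed in [7]; they can be checked by substitution in $u_0,u_1,u_2$.

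### 3.2 Necessity of the ordering

The uniqueness in Theorem 2 is that of the sorted path. For a particular function, other paths may be admissible too. Take $f(x)=x_1^2+x_2^2$ on $[-1,1]\times[-1,2]$, with bounds $[-2,2]$ and $[-2,4]$, and $s=(-1,-1)$. Then $K_1<K_2$, yet all four hyperplanes pass through $(0,\tfrac12,-3)$, so both paths are admissible.

There are nevertheless two stronger senses in which the order is forced. The first corresponds to the sign test on the marginal costs in [7].

**Theorem 3.** *Fix $X$, the bounds $g_i^L<0<g_i^U$, and a path from $s$ to $\bar s$. The following are equivalent:*

1. *the path satisfies (4);*
2. *$(x^*,z^*)$ is a lowest point of $\Gamma$ for some, or equivalently every, $f$ satisfying (2);*
3. *the path is admissible for every $f$ satisfying (2).*

*So, when the $K_i$ are distinct, exactly one path from $s$ to $\bar s$ has these properties.*

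*Proof.* Section 3.1 shows that the first statement implies the other two. Suppose that (4) fails, so that some coordinate $p$ is switched before a coordinate $q$ with $K_q<K_p$.

Put $d_i=g_i^{\bar s}-g_i^s$. By (5), $g_i^s/d_i=K_i$ and $g_i^{\bar s}/d_i=K_i+1$. Let $y$ have components $y_q=1/d_q$, $y_p=-1/d_p$, and $0$ elsewhere. At any vertex of the path where $q$ has been switched, so has $p$. Therefore

$$y^Tg^{v^j}\le K_q-K_p<0,\qquad j=0,\dots,n. \tag{8}$$

All the $u_j$ decrease along $y$, so $\Gamma$ has no lowest point, whatever $f$ is.

To refute the third statement, let $c$ be the midpoint of $X$, and put

$$\ell_j(x)=(x-c)^Tg^{v^j},\qquad F=\max_j\ell_j .$$

Comparing term by term gives $F(v^j)=\ell_j(v^j)$. So the hyperplanes built from the vertex values of $F$ are $z=\ell_j(x)$, and they meet at height $0$. By (8), $F(a)<0$ at a point $a=c+\varepsilon y\in X$ with $\varepsilon>0$ small.

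It remains to smooth $F$. For $\delta>0$, take the usual approximation

$$f_\delta=\delta\log\sum_{j=0}^n\exp(\ell_j/\delta),\qquad F\le f_\delta\le F+\delta\log(n+1).$$

Its gradient is a convex combination of the $g^{v^j}$, so $f_\delta$ satisfies (2). By (6), $z^*=u_0(x^*)$ depends continuously on the vertex values. As $\delta\to0$, the height $z^*$ computed for $f_\delta$ therefore tends to $0$, while $f_\delta(a)\to F(a)<0$. For small $\delta$, the path is not admissible for $f_\delta$. ∎

## 4 Comparison with the earlier arguments

The proof in [7], which continues the one given there for right simplexes, has five steps:

- write a linear program in standard form, with $n+1$ slack variables;
- solve for the basic solution (6);
- check from these quotients that $x^*\in X$;
- eliminate $x$ to express the objective in the slack variables;
- reduce the resulting marginal costs to expressions in the $K_i$, and apply the optimality test.

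We keep two ingredients of that proof: inequality (3), and the observation that subtracting consecutive equations isolates one variable. The second and third steps are replaced by a change of sign along an edge. The other three are replaced by the average $U$, for which the only calculation is the one-variable identity (5).

The two proofs lead to the same certificate. Averaging valid inequalities is the elementary half of linear programming duality, and the times $\lambda_j$ are the marginal costs of [7]. Here, however, they need not be computed or even named in the proof. As durations, they are automatically nonnegative with sum $1$.

The timetable also explains the relation found in [5]. Whatever $s$ is, coordinate $i$ stays at $x_i^L$ for a time $g_i^U/(g_i^U-g_i^L)$. Hence

$$\sum_{j=0}^n\lambda_jv_i^j=\int_0^1v_i(t)\,dt=\frac{g_i^Ux_i^L-g_i^Lx_i^U}{g_i^U-g_i^L},$$

which is the $i$-th coordinate of Baumann's center. Our account of [5] relies on its abstract, where this relation is stated through the dual variables of the linear program. We know of no earlier proof of Theorem 2 that dispenses with that program.

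## 5 Conclusion

Under the derivative bounds (2), the admissible simplex theorem follows from two facts. Consecutive hyperplanes cross over the edge joining their vertices, and the hyperplanes of a sorted path have a horizontal average. The argument covers every dimension, every initial vertex and all ties, with no hypothesis beyond those of [7]. Moreover, no unsorted path between opposite vertices is admissible for all functions obeying the same bounds.
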